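# A SHORT PROOF FOR ASYNCHRONOUS RATIONAL SECRET SHARING WITH HONEST PLAYERS, VIA A REPAIRED SCHEME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*We revisit the theorem of Moses and Pandu Rangan [1] on m-out-of-n rational secret sharing over an asynchronous broadcast channel. It assumes a non-interactive dealer, k+1 honest players with 2 ≤ k < m, and a secret that is sufficiently hard to guess. One of its clauses, ε-resilience to coalitions of size up to m−1, is false for the scheme of [1]. We therefore change the scheme, and give a short proof of the guarantees for the new one.*

*Our scheme is an exact Nash equilibrium and is immune to backward induction. With probability arbitrarily close to 1, it is strict and resilient to coalitions of size less than k. It is ε-resilient to coalitions of size up to m−1, provided that the last guess of a player who is left waiting counts as her output. We show that no scheme has this last property for all parameters if players must quit in order to output.*

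## 1. INTRODUCTION

### 1.1. Background

In *m-out-of-n* secret sharing [2], any $m$ players can recover a secret and fewer players learn nothing about it. Halpern and Teague [3] considered players who want to learn the secret and would rather that others did not. Such a player may listen to the other shares and withhold her own. The usual remedy is to play a sequence of games and to hide which of them carries the secret. Asynchrony makes this harder, since a withheld message looks like a delayed one.

Theorem 1 of [1] asserts that, with $k+1$ honest players and a small enough parameter $\beta$, a certain information theoretic scheme has the following properties.

- It is strict rational with probability $\frac{k+1}{n}$, and ε-rational otherwise.
- It is immune to backward induction.
- A player can make others accept a wrong secret with probability at most $\beta$, and this protection costs no extra games.
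- It is resilient to coalitions of size less than $k$, and ε-resilient to coalitions of size up to $m-1$.
- It takes $O(\frac1\beta)$ rounds and has shares of size $O(\frac1\beta\log\frac1\beta)$, in expectation.

### 1.2. Our results

We prove these guarantees for the same range of $k,m,n,\beta$ and under the same condition on the utilities. All shares in our scheme have the same length, and the games are independent given the secret. One line of Bayes' rule then bounds what a deviator knows, and one table of gains covers single players and all coalitions.

Three points about the statement should be made plain.

1. **The scheme is not that of [1].** The ε-resilience clause fails for that scheme (Proposition 2), so a change is unavoidable.
2. **A player who waits forever outputs her last guess.** In [1] a player must quit in order to output. We need the wider convention only for coalitions of size at least $k$. Without it, the ε-resilience clause fails for every scheme (Proposition 3).
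3. **Resilience to small coalitions holds with a probability, as strictness does.** The clause in [1] mentions no probability. However, a single player is such a coalition, and both the theorem of [1] and Case 1(ii) of its proof allow her a small gain with probability $\frac{n-k-1}{n}$. We make the exceptional probability arbitrarily small, and for single players we remove the gain entirely. For sizes $2,\dots,k-1$ we do not prove that the overall gain is exactly zero.

### 1.3. Organization

Section 2 credits earlier work and Section 3 fixes the model. Section 4 contains the scheme and the entire proof. Section 5 shows why the first two changes above are needed, and Section 6 lists open questions.

## 2. RELATED WORK

In [1], the honest minority of Ong et al. [4] is combined with the masking technique of Asharov and Lindell [5] and the short and long shares of Kol and Naor [6]. The length of a share leaks information about the true game. The proof therefore repeats a calculation from [6] over the possible lengths and the identity of the short player. We know of no other proof of the theorem. Our scheme has no short player and needs no such calculation.

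In [7], Fuchsbauer, Katz and Naccache give the players a candidate secret first and tell them only later whether it was real. A player who is cut off keeps her latest candidate. Their scheme is cryptographic, and we borrow this order of events.

In [8], Kawachi et al. open a possibly fake secret, then an indicator shared with a lower threshold, and then a fallback if needed. This is the closest design to ours that we know. Our fallback is the masking of [5].

The other tools are also known. Hiding the true game goes back to [3, 9, 10]. Our authentication is the information checking of Rabin and Ben-Or [11], in a polynomial form for many verifiers (compare [6, 12]). Waiting until enough pieces agree is standard in asynchronous computation [13]. Our output convention is that of Aumann and Hart, as used for asynchronous games in [14].

## 3. DEFINITIONS AND ASSUMPTIONS

### 3.1. Definitions

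The secret $y$ is drawn from a distribution $D$ on a finite set $Y$. We write $z=|Y|$, and $b$ for a most likely secret. The players who take part in reconstruction are called *active*.

**Definition 3.1**: Each player has an output register, initially blank. Her *output* is its content when she quits, or its final content if she waits forever. She *retrieves* the secret if her output is $y$.

**Definition 3.2**: A *coalition* $C$ is a nonempty set of at most $m-1$ active rational players, who pool their shares and act jointly. The other active players are *outsiders* and follow the protocol.

**Definition 3.3**: As in [1], a member $i$ of $C$ has utility $U_i^-$ if she does not retrieve the secret, $U_i$ if she and some outsider retrieve it, and $U_i^+$ if she retrieves it and no outsider does. Utilities are *learning preferring*, with $U_i^-<U_i\le U_i^+$. Her *gain* is her expected utility minus $U_i$.

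**Definition 3.4**: A scheme is *ε-resilient* to $C$ if no strategy of $C$ gives a member a gain above ε. It is *ε-rational* if this holds for every single rational player. The case $\varepsilon=0$ is a *Nash equilibrium*.

**Definition 3.5**: A *history* is the view of $C$ at a moment of prescribed play when a member is due to broadcast. It is *strict* if every strategy that withholds or alters this broadcast gives each member a conditional gain that is at most $0$, and is negative unless $C$ already knows the secret. The proof in [1] makes the same exception for players who know the secret.

**Definition 3.6**: A scheme is *resilient to $C$ with probability $q$* if, with probability at least $q$, prescribed play meets only strict histories. It is *strict rational with probability $q$* if this holds for every single rational player.

**Definition 3.7**: A scheme is *immune to backward induction* if it remains a Nash equilibrium conditional on every history.

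**Definition 3.8**: An outsider is *fooled* if her output is neither $y$ nor blank. Following [1], a scheme *handles $U_i^f$-dependence in a time efficient manner* if no player can fool anyone with probability above $\beta$, and this bound can be lowered without adding games.

### 3.2. Assumptions

1. There are $a\ge m$ active players. Their set is fixed independently of the deal and is known to them.
2. At least $k+1$ active players are honest. The dealer does not know which.
3. A player can make one broadcast per stage, labelled with the sender and the stage. Every active player eventually receives that same message.
4. The coalition is computationally unbounded, sees each message as soon as it is sent, and schedules all deliveries. We do not assume simultaneous broadcasts.

By Definition 3.2 and Assumption 2, every coalition satisfies
$$|C|<m\quad\text{and}\quad |C|<a-k. \tag{$*$}$$

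## 4. OUR PROTOCOL

There are $L$ games. Game $j$ opens a value $X_j$ in stage $2j-1$ and a value $Z_j$ in stage $2j$. For $j<L$, these are a candidate secret and a bit saying whether to accept it. For $j=L$, they are the masked secret and its mask. The dealer has two parameters $\beta,\eta\in(0,1)$.

Table 1. The dealer's protocol

> **Dealer$(y,\beta,\eta)$**
>
> Put $\delta=\min(\beta,\eta)$ and $L=1+\lceil\frac1\beta\ln\frac1\eta\rceil$. Let $p$ be the least prime above $z+n^3/\delta$, and regard $Y$ as a subset of $F=GF(p)$.
>
> **Subroutine Deal$(v,t)$.** All choices are uniform and use fresh randomness.
>
> - Choose a polynomial $f$ of degree less than $t$ with $f(0)=v$. The *piece* of player $i$ is $f(i)$.
> - For each $i$, choose a polynomial $M_i$ of degree less than $n$ with $M_i(0)=f(i)$. Give it to $i$ as her *prescribed message*.
> - For each pair $h\ne i$, choose $x_{ih}\in F\setminus\{0\}$ and give $h$ the check point $(x_{ih},M_i(x_{ih}))$.
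>
> **For each $a=m,\dots,n$, deal a separate copy of the following, with fresh randomness.**
>
> - For each $j<L$ independently, set $(X_j,Z_j)=(y,1)$ with probability $\beta$. Otherwise take $X_j$ uniform in $Y$ and set $Z_j=0$.
> - Take $Z_L$ uniform in $F$ and set $X_L=y+Z_L$.
> - For each $j\le L$, run Deal$(X_j,m)$ for stage $2j-1$ and Deal$(Z_j,a-k)$ for stage $2j$.

The players use the copy that matches their number $a$. A player examines a message only once she has reached its stage. She *accepts* it if it is a polynomial of degree less than $n$ through her check point, and then takes its constant term as the sender's piece. She accepts her own messages and treats rejected ones as missing.

Table 2. The reconstruction protocol

> **Player$_i$(share).** For $j=1,\dots,L$:
>
> **Stage $2j-1$.** Broadcast the prescribed message. Wait until all $a$ pieces are accepted, and interpolate $X_j$ from $m$ of them. If $j<L$, write $X_j$ in the register.
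>
> **Stage $2j$, for $j<L$.** Broadcast the prescribed message. Once $a-k$ pieces are accepted, and again after each further one, test whether all accepted pieces fit a polynomial of degree less than $a-k$ that vanishes at $0$.
>
> - If they do not, quit with output $X_j$.
> - If they do, blank the register. If moreover all $a$ pieces are accepted, start the next game.
>
> **Stage $2L$.** Broadcast the prescribed message. As soon as some $a-k+1$ accepted pieces fit a polynomial $f$ of degree less than $a-k$, quit with output $X_L-f(0)$.

**Protocol Analysis**

The *true game* $\ell$ is the first $j<L$ with $Z_j=1$, or $L$ if there is none. We say that $C$ *deviates at stage* $s\le2\ell$ if $s$ is the first stage for which some member never broadcasts her prescribed message. The stages $s<2\ell$ are called *early*.

The threshold $a-k$ is what makes the proof short. No coalition reaches it, so none can recognize the true game in advance, apart from the rarely needed game $L$. The outsiders of a small coalition do reach it, so they can finish the last stage by themselves.

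**The values of $c_0$, $\beta_0$ and $\eta$**

The first two constants are those of [1]:
$$c_0=\min_i\frac{U_i-U_i^-}{U_i^+-U_i^-},\qquad \beta_0=\frac{c_0-D(b)}{c_0-D(b)+2zn+1}.$$
A member who retrieves the secret with probability $g<c_0$ has negative gain, because $gU_i^++(1-g)U_i^-<U_i$. Given $\varepsilon>0$, we put
$$G=\max\Bigl(1,\ \max_i\,(U_i^+-U_i)\Bigr),\qquad \eta=\min\Bigl(\frac1n,\ \frac{\varepsilon}{2G}\Bigr).$$
If there is any rational player, then $n\ge k+2$, and so $1-\eta\ge\frac{k+1}{n}$.

**Theorem 1.** *In the model of Section 3, let the utilities be learning preferring with $D(b)<c_0$. Let $2\le k<m\le n$, $0<\beta<\beta_0$ and $\varepsilon>0$. Then Tables 1 and 2 give an asynchronous m-out-of-n secret sharing scheme that*

- *is strict rational with probability $1-\eta$,*
- *is a Nash equilibrium, and so is ε-rational,*
- *is immune to backward induction,*
- *and handles $U_i^f$-dependence in a time efficient manner.*

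*It is resilient with probability $1-\eta$ to coalitions of size less than $k$, whose members have overall gain at most $\eta\delta G$. It is ε-resilient to coalitions of size up to $m-1$. The expected number of stages is at most $2/\beta$. For fixed $n,z,G,\varepsilon$, the shares have $O(\frac1\beta\log\frac1\beta)$ bits.*

**Proof.** We establish six things in turn.

1. The costs are as stated.
2. Fewer than $m$ players learn nothing from their shares, and prescribed play gives everyone the secret.
3. The secret is hard to guess at an early stage.
4. The gain from a deviation obeys Table 3 below.
5. The claims on equilibrium, resilience and backward induction hold.
6. Fewer than $k$ players can fool an outsider with probability at most $\delta$.

**To show (1)**, note that $E[\ell]\le1/\beta$ and that play takes $2\ell$ stages. A share consists of at most $6n^2L$ field elements, each of $O(\log(zn/\delta))$ bits.

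**To show (2)**, we first check that Deal$(v,t)$ *hides* $v$ from any set of fewer than $t$ players, meaning that the distribution of what they receive does not depend on $v$. Their pieces are uniform and independent, and these determine the distribution of their own messages. They see each other $M_i$ at no more than $n-1$ distinct nonzero points, where its values are uniform and independent whatever $M_i(0)$ is.

Thus every $X_j$ is hidden from any $m-1$ players. The $Z_j$ are jointly independent of $y$, so the shares of these players are independent of $y$.

Any $a-k$ genuine pieces of $Z_j$ determine its polynomial. Hence, if all prescribed messages are sent, those who follow the protocol pass every game before $\ell$ and quit in game $\ell$ with output $y$. In particular, a coalition that never deviates gains nothing.

**To show (3)**, let $V_s$ consist of the shares and coins of $C$ and the outsiders' prescribed messages for stages $1,\dots,s$. It determines the values opened in those stages, and hence whether $s$ is early. We claim that if $s$ is early, then
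$$\Pr[y=v\mid V_s]<c_0-\delta\qquad\text{for all }v. \tag{$**$}$$

By $(*)$, the values of later stages are hidden from $C$. By (2), the unused copies tell it nothing. So only the opened values matter, and the games are independent given $y$.

An opened pair $(X_j,Z_j)=(x,0)$ with $j<L$ has probability $(1-\beta)/z$ whatever $y$ is. Likewise, $X_L$ alone is uniform whatever $y$ is. The conditional distribution of $y$ is therefore still $D$, unless $s=2j-1$ with $j<L$. In that case, with $X_j=x$, Bayes' rule gives
$$\Pr[y=v\mid V_s]=D(v)\,\frac{\beta\,\mathbf 1[v=x]+(1-\beta)/z}{\beta D(x)+(1-\beta)/z}\le D(b)+\frac{z\beta}{1-\beta}.$$
In both cases $(**)$ follows, since $\beta<\beta_0$ gives $\delta\le\frac{\beta}{1-\beta}<\frac{c_0-D(b)}{2zn+1}$.

**To show (4)**, fix a strategy of $C$, including its scheduling. We prove the following bounds.

Table 3. A member's gain, conditional on $V_s$, when $C$ deviates at stage $s$

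| | one player | size less than $k$ | size up to $m-1$ |
|---|---|---|---|
| $s$ early | $<0$ | $<0$ | $<0$ |
| $s=2\ell$ and $\ell<L$ | $\le0$ | $\le0$ | $\le\delta G$ |
| $s=2L$ | $\le0$ | $\le\delta G$ | $\le G$ |

Compare the real run with the *ideal run*, which has the same deal and coins, but in which outsiders accept only prescribed messages. In the ideal run, no outsider sends a message beyond stage $s$ until $C$ has sent all its prescribed messages up to stage $s$. So $V_s$ determines whether $C$ deviates at $s$. If it does, $V_s$ determines the whole ideal run, including the messages and outputs of $C$.

The two runs coincide until an outsider accepts a wrong message. She has then accepted the prescribed messages of all earlier stages, so the wrong message belongs to the stage of deviation. In particular, that stage is the same in both runs.

Given $V_s$, the points $x_{ih}$ with $i\in C$ and $h\notin C$ are still uniform. A wrong polynomial agrees with $M_i$ at fewer than $n$ points, and there are fewer than $n^2$ pairs $(i,h)$. So, when $C$ deviates at $s$,
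$$\Pr[\text{the runs differ}\mid V_s]\le\frac{n^3}{p-1}\le\delta. \tag{$***$}$$

*Case 1: $s$ is early.* A member's ideal output is a function of $V_s$. By $(**)$ and $(***)$, her real output equals $y$ with probability less than $c_0$. Her gain is negative.

In the other two cases, every outsider completes the early stages, obtains the correct $X_\ell$, and broadcasts her piece of $Z_\ell$.

*Case 2: $s=2\ell$ and $\ell<L$.* Here $X_\ell=y$ and $Z_\ell=1$. In the ideal run, an outsider quits with $y$ if she collects $a-k$ pieces, and keeps $y$ in her register otherwise. By $(***)$, the gain is at most $\delta G$.

If $|C|<k$, the outsiders' own pieces number more than $a-k$, and they fit no polynomial of degree less than $a-k$ that vanishes at $0$. Adding forged pieces cannot change this. So in the real run too, every outsider quits in this stage with output $X_\ell=y$. The gain is at most $0$.

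*Case 3: $s=2L$.* The bound $G$ is trivial. If $|C|<k$, the outsiders supply at least $a-k+1$ genuine pieces, so all of them quit. In the ideal run they output $y$, so the gain is at most $\delta G$.

If $|C|=1$, any $a-k+1$ pieces include $a-k$ genuine ones, which force the correct polynomial. The outsiders then output $y$ in the real run as well, and the gain is at most $0$.

**To show (5)**, we average Table 3, using $\Pr[\ell=L]=(1-\beta)^{L-1}\le\eta$. Its three columns give overall gains of at most
$$0,\qquad \eta\delta G,\qquad (\delta+\eta)G\le\varepsilon.$$
This proves the Nash equilibrium and both bounds for coalitions.

A history is determined by $V_s$ for every stage $s$ at which $C$ can still deviate. The first column may therefore also be averaged conditional on any history. This is immunity to backward induction.

For strictness, let $|C|<k$, and take a history at which a message of stage $s<2L$ is due. By the first two rows, deviating there has gain at most $0$, and has negative gain if $s$ is early with positive conditional probability. An odd stage is always early. If $s=2j$, there are two possibilities.

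- $C$ has seen fewer than $a-k$ pieces of $Z_j$. By hiding, $Z_j=0$ still has positive probability, so $s$ may be early.
- $C$ knows $Z_j$. Then either $Z_j=0$ and $s$ is early, or $Z_j=1$ and $C$ knows that $y=X_j$.

So every such history is strict. With probability at least $1-\eta$ we have $\ell<L$, and play meets no other histories.

**To show (6)**, let $|C|<k$ and consider the ideal run. Suppose an outsider writes $X_j$ in her register. All prescribed messages up to stage $2j-1$ have then been broadcast, so every outsider reaches stage $2j$. She therefore collects $a-k$ genuine pieces, and either quits with $y$ or blanks her register. In game $L$ she can output only $y$.

Hence nobody is fooled in the ideal run. By $(***)$, somebody is fooled in the real run with probability at most $\delta\le\beta$. Enlarging $p$ lowers this bound and adds no games. □

**Remark.** The same asymptotic costs allow ε to be negligible in $1/\beta$. As $\beta\to0$, apply Theorem 1 with the constant $\beta_0/2$ in place of $\beta$ and with $\varepsilon=2^{-1/\sqrt\beta}$. The fooling probability is at most $\varepsilon\le\beta$ for small $\beta$. There are $O(1)$ expected stages, and shares have $O(\log^2\frac1\varepsilon)=O(\frac1\beta)$ bits. The constants now also depend on $\beta_0$.

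## 5. NECESSITY OF THE CHANGES

In each game of the scheme in [1], a masked candidate is shared with threshold $m$. Its mask and an indicator of the true game are shared with threshold $k$. For the true game, every player has a piece of the masked secret, and all but one short player have pieces of the mask and the indicator.

**Proposition 2.** *Let $m=n=2k+2$, with $k+1$ honest players. In the scheme of [1], for every $\beta$, the other $k+1$ players can each obtain $U_i^+$ with probability 1.*

**Proof.** At least $k$ of them are not short. By pooling their shares, they learn the position of the true game and its mask before play starts. They follow the protocol until that game and then stay silent.

The honest players broadcast their pieces of the masked secret. The coalition now has all $m$ pieces and removes the mask. The honest players have only $k+1<m$ pieces and never reconstruct. □

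For example, take $(U_i^-,U_i,U_i^+)=(0,1,2)$ and let $D$ be uniform on three secrets. The hypotheses of [1] hold, yet a coalition of size $k+1\le m-1$ gains $1$, however strong the authentication is.

Our proof relies on the output of a waiting outsider only in Case 2, for coalitions of size at least $k$. The next proposition, proved in Appendix A, shows that this reliance cannot be avoided.

**Proposition 3.** *Let $m=n=2k+2$ and $D(b)<1$, and suppose that a player retrieves the secret only by quitting with it. Take any asynchronous m-out-of-n scheme with a non-interactive dealer in which prescribed play always ends with everyone retrieving the secret. Then, for some choice of $k+1$ honest players, the others have a strategy with gain at least $(U_i^+-U_i)/2$ for each member $i$.*

## 6. CONCLUSION AND FUTURE WORK

With independent games, the threshold $a-k$ and one final masked game, the guarantees of [1], read as in Section 1.2, follow from a single table of gains. We leave two questions open.

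- Can the overall gain of coalitions of size $2,\dots,k-1$ be reduced from $\eta\delta G$ to exactly zero?
- Does an equally short argument cover malicious players, as in the second theorem of [1], or point-to-point channels?

## A. PROOF OF PROPOSITION 3

We use the familiar argument that one side must learn first (compare [15, Theorem 2]).

Split the players into two halves of size $k+1$, and let everyone draw her coins in advance. Run the prescribed protocol, delivering messages oldest first. Each step delivers one message to all the members of one half.

Call a half *ready* if one of its members has quit, or would quit if the half received only its own messages from now on, oldest first. Such a finite continuation extends to a legal run, so that member's output is $y$. A half can tell from its own view whether it is ready, and if so it can compute $y$.

At the start, almost surely neither half is ready, because its shares are independent of $y$ and $D(b)<1$. Eventually both are ready. A step can change the readiness only of the half that receives the message, so exactly one half becomes ready first. Let $C$ be a half that is first with probability at least $\frac12$, and let the other half be honest.

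The coalition $C$ reproduces this run, simulating its internal deliveries. It broadcasts each of its messages only when that message is due for delivery to the honest half. As soon as it is ready, it stops broadcasting, quits with $y$, and has the honest half's own messages delivered oldest first.

The members of $C$ always retrieve the secret. Whenever $C$ was ready first, no honest player ever quits. Each member $i$ thus obtains $U_i^+$ with probability at least $\frac12$, and at least $U_i$ otherwise. ∎
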